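# From Geometric Series to Kakutani

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove Kakutani's fixed point theorem, for a nonempty compact convex subset of an inner product space, in about a page and without assuming any other fixed point theorem. Expanding a determinant that is visibly zero gives an identity between products of geometric series. A single coefficient of this identity yields an approximate equilibrium of an imitation game, and a reduction due to McLennan and Tourky turns such equilibria into a fixed point. The proof uses no triangulation, general position, path following, parity argument, or integration.

**Keywords:** Kakutani's fixed point theorem, imitation games, determinants, geometric series, complementary cones.

## 1 Introduction

Kakutani's theorem asserts that an upper semicontinuous correspondence from a nonempty compact convex set to itself, with nonempty closed convex values, has a fixed point. McLennan and Tourky (2005) prove it for subsets of an inner product space in two steps. The first shows that every square matrix $A$ admits a probability vector $\rho$ whose support lies among the largest coordinates of $A\rho$. Such a vector is the imitator's equilibrium strategy in what they call an *imitation game*. The second step applies this to a matrix of negative squared distances.

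The second step is a short calculation, and we keep it. The difficulty lies in the first, for which they perturb $A$ into general position, analyze a polyhedral decomposition of the simplex, and count the endpoints of certain edges. Our contribution is to replace all of this by the fact that $m$ vectors in a hyperplane through the origin of $\mathbb{R}^m$ have determinant zero.

Here is the idea. After rescaling, rounding, and adding a constant, the columns $a_1,\dots,a_m$ of $A$ have positive integer entries. A vanishing determinant expresses

$$\frac{1}{(1-w_1)\cdots(1-w_m)}$$

as a combination, with polynomial coefficients, of the fractions obtained by replacing one or more factors $1-w_j$ by $1-w_1^{a_{1j}}\cdots w_m^{a_{mj}}$. The power series of the displayed fraction contains the monomial $w_1^N\cdots w_m^N$, so the series of one of the other terms must contain it too. When $N$ is large, writing down how the monomial arises there produces an approximate equilibrium. That is all the second step requires.

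Section 2 compares the argument with earlier proofs and identifies what it borrows. Section 3 contains the whole proof and can be read by itself. Section 4 works an example and recovers exact equilibria, and Section 5 concludes.

## 2 Historical Background

Kakutani (1941) deduced his theorem from Brouwer's by piecewise linear approximation. Fan (1952) and Glicksberg (1952) extended it to locally convex spaces, and Terkelsen (1974) gave a short deduction of that extension from Brouwer's theorem using a partition of unity. A complete proof along these lines must include a proof of Brouwer's theorem. The simplest ones known to us are of two kinds.

The combinatorial proofs descend from Sperner (1928) and Scarf (1967). They introduce a family of cells, determine which cells are adjacent, and then count modulo two or follow a path. Kuhn (1960) simplified the cells by working in a cube. Takeuchi and Suzuki (2011) give a compact proof of that type, with a case analysis of adjacent strings of grid points and a parity induction on the dimension. Petri and Voorneveld (2018) dispense with subdivisions. They classify the neighbors of certain pairs of finite sets in three lemmas, follow a path of such pairs, and finish with estimates on a grid. The method of Lemke and Howson (1964) and Lemke (1965), on which McLennan and Tourky (2005) rely, is also of this kind.

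The analytic proofs, such as those of Milnor (1978), Rogers (1980), Lax (1999), and Krylov (2025), evaluate an integral involving a Jacobian determinant. They require a change of variables or an integration by parts, together with an approximation of continuous maps by smooth ones. McLennan and Tourky (2008) prove Sperner's lemma by a related volume argument, which still needs a triangulation.

The proof below has no adjacency relation to analyze and no map to smooth. It also reaches correspondences and infinite dimensional sets directly. Beyond compactness, its prerequisites are the elementary properties of determinants, the geometric series, and the uniqueness of power series coefficients.

Several ingredients are not ours.

- The matrix of squared distances and identity (3) are due to McLennan and Tourky (2005). We apply them to a finite net in place of their recursively defined sequence.
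- The cones implicit in (2) are the complementary cones of linear complementarity theory. Murty (1972) studied their covering and parity properties.
- Encoding the lattice points of a cone by a rational function, and decomposing cones with signs, are standard techniques. See Brion (1988), Barvinok (1994), and Beck, Haase, and Sottile (2009).
- Determinantal relations among fractions attached to cones appear in Sczech (1993). Writing one system of functions in terms of another and taking the determinant of the coefficients is familiar from the transformation law for residues (Griffiths and Harris (1978, Chapter 5)).

No result of these works is assumed below. What is new, to our knowledge, is the use of identity (1) to prove the existence of equilibria and fixed points.

## 3 From Geometric Series to Kakutani

Let $\mathcal{I}:=\{1,\dots,m\}$, let $e_1,\dots,e_m$ be the standard basis of $\mathbb{R}^m$, and let $\mathbf{1}:=(1,\dots,1)$. For a vector $v$ of nonnegative integers write $w^v:=w_1^{v_1}\cdots w_m^{v_m}$.

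**Lemma 1.** *Let $a_1,\dots,a_m\in\mathbb{R}^m$ have positive integer entries. There are polynomials $P_S$, indexed by the nonempty sets $S\subseteq\mathcal{I}$, such that for all $w\in(-1,1)^m$,*

$$\prod_{j\in\mathcal{I}}\frac{1}{1-w_j}\;=\;\sum_{S\neq\emptyset}P_S(w)\prod_{j\in S}\frac{1}{1-w^{a_j}}\prod_{j\notin S}\frac{1}{1-w_j}. \tag{1}$$

*Proof.* The polynomial $1-w^{a_j}$ vanishes at $w=\mathbf{1}$, so when it is written in the variables $1-w_1,\dots,1-w_m$ it has no constant term. Hence $1-w^{a_j}=\langle \mathbf{1}-w,\,c_j(w)\rangle$ for some vector $c_j(w)$ of polynomials. Each of the $m$ vectors

$$\frac{e_j}{1-w_j}-\frac{c_j(w)}{1-w^{a_j}}\qquad(j\in\mathcal{I})$$

has inner product $1-1=0$ with the nonzero vector $\mathbf{1}-w$. The determinant with these columns is therefore zero. Expand it by linearity in each column, letting $S$ be the set of columns in which the second summand is chosen. The term with $S=\emptyset$ is the left side of (1). Moving the other terms across gives the right side. ■

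Let $\Delta^m$ be the set of probability vectors in $\mathbb{R}^m$. For a real $m\times m$ matrix $A$ and $\eta\ge0$, call $\rho\in\Delta^m$ an *$\eta$-equilibrium* of $A$ if

$$(A\rho)_k-(A\rho)_i\le\eta\qquad\text{for all } i,k\in\mathcal{I}\text{ with }\rho_i>0.$$

**Proposition 2.** *Every real $m\times m$ matrix $A$ has an $\eta$-equilibrium for every $\eta>0$.*

*Proof.* Suppose first that the entries of $A$ are positive integers, the largest being $\alpha$. Apply Lemma 1 to the columns $a_1,\dots,a_m$ of $A$. Let $K\ge0$ bound the degrees of the polynomials $P_S$, and let $N>K$ be an integer.

Expand each fraction in (1) as a geometric series. The monomial $w^{N\mathbf{1}}$ has coefficient one on the left, so it occurs in some term on the right. That is, for some nonempty $S$, some monomial $w^b$ of $P_S$, and some integers $n_j\ge0$,

$$N\mathbf{1}=b+\sum_{j\in S}n_ja_j+\sum_{j\notin S}n_je_j. \tag{2}$$

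Put $u:=\sum_{j\in S}n_je_j$ and $r:=\sum_{j\in S}n_j$. The coordinates of $b$ lie between $0$ and $K$, so (2) gives

$$(Au)_k\le N\quad(k\in\mathcal{I}),\qquad (Au)_i\ge N-K\quad(i\in S).$$

Since $S$ is nonempty, $\alpha r\ge N-K>0$. Thus $\rho:=u/r$ is a probability vector with support in $S$, and it is a $(K/r)$-equilibrium. For large $N$ we have $K/r\le\alpha K/(N-K)\le\eta$, as required.

For general $A$, let $A'$ have entries $\lfloor 2a_{ij}/\eta\rfloor+L$, where the integer $L$ is large enough to make them positive. Let $\rho$ be a $1$-equilibrium of $A'$. Then $(2/\eta)A\rho=A'\rho-L\mathbf{1}+\theta$ for some $\theta\in[0,1]^m$, so $\rho$ is a $2$-equilibrium of $(2/\eta)A$ and hence an $\eta$-equilibrium of $A$. ■

A *correspondence* $F\colon C\twoheadrightarrow C$ is a map from $C$ to its nonempty subsets. We call it *upper semicontinuous* if its values are closed and, whenever $V$ is a neighborhood of $F(x)$ in $C$, the inclusion $F(x')\subseteq V$ holds for all $x'$ sufficiently near $x$.

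**Theorem 3** (Kakutani). *Every convex valued upper semicontinuous correspondence $F\colon C\twoheadrightarrow C$ on a nonempty compact convex subset $C$ of an inner product space has a fixed point, that is, a point $x^*\in F(x^*)$.*

*Proof.* Fix $\varepsilon>0$. Choose $x_1,\dots,x_m\in C$ so that each point of $C$ is within $\varepsilon$ of one of them, and choose $y_j\in F(x_j)$. Let $\rho$ be a $3\varepsilon^2$-equilibrium of the matrix $A$ with entries $a_{ij}=-\|x_i-y_j\|^2$, and set $z:=\sum_j\rho_jy_j\in C$. Write $x_i-y_j=(x_i-z)+(z-y_j)$. The cross terms cancel because $\sum_j\rho_j(z-y_j)=0$, leaving

$$(A\rho)_i=-\|x_i-z\|^2-\sum_j\rho_j\|z-y_j\|^2. \tag{3}$$

The last sum is the same for every $i$. Taking $k$ with $\|x_k-z\|\le\varepsilon$, we find that $\rho_i>0$ implies

$$\|x_i-z\|^2\le\|x_k-z\|^2+3\varepsilon^2\le4\varepsilon^2.$$

So $z$ is a convex combination of points of the sets $F(x)$ with $\|x-z\|\le2\varepsilon$.

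Let $z_\ell$ be such a point for $\varepsilon=1/\ell$. By compactness a subsequence converges to some $x^*\in C$. Given $\delta>0$, the set $V$ of points of $C$ at distance less than $\delta$ from $F(x^*)$ is a convex neighborhood of $F(x^*)$. For large $\ell$ in the subsequence, upper semicontinuity gives $F(x)\subseteq V$ whenever $\|x-z_\ell\|\le2/\ell$, and therefore $z_\ell\in V$. Hence the distance from $x^*$ to $F(x^*)$ is at most $\delta$. As $\delta$ is arbitrary and $F(x^*)$ is closed, $x^*\in F(x^*)$. ■

## 4 An Example and Exact Equilibria

The smallest interesting case shows what the terms of (1) count.

**Example 4.1.** Let $a_1=(1,2)$ and $a_2=(2,1)$, and write $w=(s,t)$. We may take $c_1=(1,\,s+st)$ and $c_2=(1+s,\,s^2)$. Then (1) reads

$$\frac{1}{(1-s)(1-t)}=\frac{1}{(1-st^2)(1-t)}+\frac{s^2}{(1-s)(1-s^2t)}+\frac{s+st+s^2t}{(1-st^2)(1-s^2t)}.$$

The left side lists every monomial $s^pt^q$ once. The first term on the right lists those with $q\ge2p$, the second those with $p\ge2q+2$, and the third all the rest. For $N=3n+1$ with $n\ge1$, the monomial $s^Nt^N$ arises in the third term as $st\,(st^2)^n(s^2t)^n$. This gives $\rho=(\tfrac12,\tfrac12)$. ■

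In general the polynomials $P_S$ may have negative coefficients, and the terms may overlap and cancel. The proof is unaffected, since it needs only that a monomial present on the left cannot be absent from every term on the right.

The $0$-equilibria of $A$ are the *$I$-equilibria* of McLennan and Tourky (2005). Theorem 3 did not need them, but their existence (Proposition 4 of that paper) follows at once.

**Corollary 4.** *Every real $m\times m$ matrix $A$ has a $0$-equilibrium.*

*Proof.* Let $\rho^\ell$ be a $(1/\ell)$-equilibrium, and pass to a subsequence converging to some $\rho\in\Delta^m$. If $\rho_i>0$, then eventually $\rho^\ell_i>0$, so $(A\rho^\ell)_k-(A\rho^\ell)_i\le1/\ell$ for all $k$. Now take limits. ■

## 5 Concluding Remarks

The part of Kakutani's theorem that is usually supplied by Sperner's lemma, a pivoting argument, or a Jacobian integral has been supplied here by Lemma 1. Degenerate games need no separate treatment, because the lemma holds whether or not the matrix or its submatrices are singular. The dimension of $C$ plays no role, because the determinant is indexed by the points of a finite net.

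The gain is in the existence proof, and we claim no computational advantage. The right side of (1) has $2^m-1$ terms, and the argument does not say which of them contains the monomial we need. The Lemke paths used by McLennan and Tourky, in contrast, lead to an equilibrium one pivot at a time.
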